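# One Point and One Interval: A Short Proof of the Exact Privacy of Two Mechanisms for Measuring Performance Disparities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juarez and Korolova proposed two mechanisms for measuring how a federated model's performance differs between demographic groups. Their main result bounds the local differential privacy of these mechanisms. It cannot be proved as printed, because it is false for some admissible parameters. We determine the exact privacy level of both mechanisms for all parameters and any number of groups, which proves the printed bounds wherever they are true and refutes them everywhere else. The original argument examines eight cases. Ours rests on one observation: up to a term that does not depend on the input, the log-likelihood of a report lies in the union of a point and an interval, and the privacy level is the diameter of that set.

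## 1. Introduction

A model trained with federated learning can serve one demographic group worse than another. To detect this, an operator needs each client's group and the model's performance on that client's data, and both are sensitive.

Juarez and Korolova (2023), henceforth JK, address the problem with local differential privacy (LDP). Their mechanisms $\mathcal M_R$ and $\mathcal M_L$ randomize the group with a budget $\epsilon_1$ and the performance value with a budget $\epsilon_2$. Their main result, Theorems 5 and 6 of the published version, gives overall budgets that improve on $\epsilon_1+\epsilon_2$. Each theorem has its own four-case proof. The first proof is restricted to two groups, and the second to the value $k=2$ of a noise parameter.

Both statements need correction. The bound for $\mathcal M_R$ fails at the recommended allocation $\epsilon_1=\epsilon_2>0$, and for $k<2$ the mechanism $\mathcal M_L$ has no finite LDP budget.

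We give a one-paragraph proof of the strongest statement that is true (Theorem 3). It treats $\mathcal M_R$ and $\mathcal M_L$ with $k=2$ together, allows any number of groups, shows that the bound is exact, and invokes no earlier privacy theorem. It also shows that, after one probability is changed, both mechanisms have exactly the budget $\max\{\epsilon_1,\epsilon_2\}$ that JK claim for $\mathcal M_R$.

Our contribution is the proof. We claim no priority for the corrected statements, whose history we discuss in Section 6.

## 2. Background

**Differential Privacy.** We write $p(z\mid x)$ for the probability mass or density of output $z$ on input $x$.

**Definition 1 ($\epsilon$-LDP).** A mechanism is $\epsilon$-LDP if $p(z\mid x)\le e^{\epsilon}p(z\mid x')$ for all inputs $x,x'$ and all outputs $z$.

All densities below are positive and continuous, so this is equivalent to the usual definition in terms of events.

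**Randomized Response.** Generalized randomized response (GRR), which extends the method of Warner (1965), acts on $d\ge2$ labels. It keeps the true label with probability $a$ and otherwise reports one of the other labels uniformly at random. We use the labels $0,\dots,d-1$. JK write $0,\dots,d$, but their probabilities are those for $d$ labels.

## 3. Problem Statement

There are $K$ clients, partitioned into $d\ge 2$ groups. Client $i$ holds a group label $g_i$ and a performance value $v_i\in[-1,1]$.

**Definition 2 (Performance gap).** The mean performance of a nonempty group $G$ is $m_G=|G|^{-1}\sum_{i\in G}v_i$. The gap between groups $A$ and $B$ is $\Delta m=|m_A-m_B|$.

**Adversary model.** Each client randomizes its tuple independently, and the aggregator sees the results. The whole tuple is protected, so the inputs in Definition 1 may differ in group, in value, or in both.

Our question is: *what is the smallest $\epsilon$ for which each of JK's mechanisms is $\epsilon$-LDP?*

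## 4. Measuring the Performance Gap

Fix $\epsilon_1,\epsilon_2\ge0$, with $\epsilon_2>0$ for $\mathcal M_L$, and put
$$a=\frac{e^{\epsilon_1}}{e^{\epsilon_1}+d-1},\qquad b=\frac{e^{\epsilon_2}}{1+e^{\epsilon_2}}.$$
On input $(g,v)$, both mechanisms proceed as follows.

1. Draw $h$ by applying GRR to $g$, keeping the label with probability $a$.
2. If $h\ne g$, replace $v$ by $0$.
3. Draw $y$ from a distribution $q_v$ and report $(h,y)$.

**The $\mathcal M_R$ mechanism.** Step 3 rounds $v$ to a random sign with mean $v$, keeps that sign with probability $b$, and reverses it otherwise. Thus
$$q_v(y)=\tfrac12\bigl(1+(2b-1)vy\bigr),\qquad y\in\{-1,1\}.$$

**The $\mathcal M_L$ mechanism.** Step 3 adds Laplace noise of scale $2/\epsilon_2$. Thus
$$q_v(y)=\tfrac{\epsilon_2}{4}\,e^{-\epsilon_2|y-v|/2},\qquad y\in\mathbb R.$$
JK also allow clients with $h\neq g$ to use the scale $k/\epsilon_2$, where $0<k\le2$. The description above is the case $k=2$.

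JK state that the mechanisms are $\epsilon$-LDP with, respectively,
$$\epsilon=\max\{\epsilon_1,\epsilon_2\},\tag{R}$$
$$\epsilon=\max\Bigl\{\epsilon_2,\ \ln\tfrac2k+\tfrac{\epsilon_2}2-\epsilon_1,\ \ln\tfrac k2+\tfrac{\epsilon_2}k+\epsilon_1\Bigr\}.\tag{L}$$

For a counterexample to (R), take $d=2$ and $\epsilon_1=\epsilon_2=\ln3$, so that $a=b=3/4$. The output $(0,1)$ has probability $9/16$ on input $(0,1)$ and probability $1/8$ on input $(1,1)$. The ratio is $9/2$, while (R) allows only $3$. The faulty step in JK's Appendix A.1 is the inequality $2e^{\epsilon_1+\epsilon_2}/(1+e^{\epsilon_2})\le e^{\epsilon_1}$, which fails whenever $\epsilon_2>0$.

The exact guarantee is the following.

**Theorem 3.** *Let $\mathcal M$ be $\mathcal M_R$, or $\mathcal M_L$ with $k=2$. Put $c=\ln(2b)$ for $\mathcal M_R$ and $c=\epsilon_2/2$ for $\mathcal M_L$. For every $d\geq2$, the mechanism $\mathcal M$ is $\epsilon$-LDP if and only if*
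$$\epsilon\ \ge\ \max\{\epsilon_1+c,\ \epsilon_2\}.$$

*Proof.* See Appendix A.1.

The next statement settles the printed bounds for every admissible choice of parameters.

**Proposition 4.** *The bound (R) holds if and only if $\epsilon_2=0$ or $e^{\epsilon_1}\le(1+e^{\epsilon_2})/2$. The bound (L) holds, and is exact, for $k=2$. For $0<k<2$, the mechanism $\mathcal M_L$ is not $\epsilon$-LDP for any finite $\epsilon$.*

*Proof.* See Appendix A.2.

Formula (R) can be recovered for all budgets by keeping the true group less often.

**Corollary 5.** *In either mechanism of Theorem 3, replace $a$ by $e^{\epsilon_1-c}/(e^{\epsilon_1-c}+d-1)$. The resulting mechanism is $\epsilon$-LDP if and only if $\epsilon\ge\max\{\epsilon_1,\epsilon_2\}$.*

*Proof.* See Appendix A.3.

## 5. Performance Evaluation

JK's error theorem (their Theorem 9) also has a short proof that covers both mechanisms. Assume that $\epsilon_2>0$ and that the group sizes are known. The mean of $q_v$ is $\theta v$, where $\theta=2b-1$ for $\mathcal M_R$ and $\theta=1$ for $\mathcal M_L$. Let $X_{i,G}$ be the value reported by client $i$ if that client reports group $G$, and $0$ otherwise. JK's estimator is
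$$\hat m_G=\frac1{a\theta|G|}\sum_{i=1}^K X_{i,G}.$$
We write MSE for mean squared error.

**Theorem 6.** *For either mechanism and any $d$ and $k$, each $\hat m_G$ is unbiased. For distinct groups $A$ and $B$, the difference $D=\hat m_A-\hat m_B$ is an unbiased estimator of $m_A-m_B$, and*
$$\mathbb E\bigl[(|D|-\Delta m)^2\bigr]\ \le\ \operatorname{MSE}[D]\ =\ \operatorname{MSE}[\hat m_A]+\operatorname{MSE}[\hat m_B].$$

*Proof.* See Appendix A.4.

JK assert unbiasedness for $|D|$, but the sign must be kept. If $m_A=m_B$, then $\Delta m=0$, whereas $\mathbb E|D|>0$ because $D$ is not constant.

**Precision Relative to the Number of Clients.** To see what the correction costs, consider $\mathcal M_R$ with two groups of size $K/2$. Each client has $X_{i,A}^2+X_{i,B}^2=1$, so Theorem 6 gives $\operatorname{MSE}[D]\le4/(Ka^2\theta^2)$.

By Theorem 3, the allocation $\epsilon_2=\epsilon$, $e^{\epsilon_1}=(1+e^\epsilon)/2$ is $\epsilon$-LDP. It has $a\theta=(e^\epsilon-1)/(e^\epsilon+3)$. By Chebyshev's inequality, the error in the gap is below $\alpha$ with probability at least $0.99$ whenever
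$$\tau:=\frac{20}{\alpha\sqrt K}<1\qquad\text{and}\qquad\epsilon\ge\ln\frac{1+3\tau}{1-\tau}.$$
For $\alpha=0.01$, this gives the following budgets.

| $K$ | Budget in JK's Table 1, based on (R) | Valid budget, rounded up |
|---|---|---|
| $10^7$ | 1.86 | 2.07 |
| $10^8$ | 0.63 | 0.70 |
| $10^9$ | 0.23 | 0.24 |

## 6. Related Work

The closest work preceding JK is that of Gu et al. (2020) on key-value data. Apart from its padding and sampling step, their PCKV-GRR mechanism is $\mathcal M_R$, and they give a tight composition theorem for it. The expression $\max\{\epsilon_2,\ \epsilon_1+\ln(2/(1+e^{-\epsilon_2}))\}$, which is our formula for $\mathcal M_R$, appears in their Theorem 2 for the unary-encoding variant. The allocation used in Section 5 is also theirs. Their analysis accommodates several pairs per user, but concerns discretized values and does not cover Laplace noise. The upper bound for $\mathcal M_L$ with $k=2$ is due to JK.

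Raab et al. (2025) study a generic method for estimating group means under LDP, with four instantiations. As we recall it, that paper revisits JK's mechanisms and corrects their guarantees, so neither the corrections nor the extension to more than two groups should be taken as new here. We could not consult its full text and have not compared its proofs with ours line by line.

Naim et al. (2021) analyze a similar randomized-group scheme for discrete values. Their privacy notion protects the group and averages over the distribution of the value. The rounding step in $\mathcal M_R$ comes from Nguyên et al. (2016), and the Laplace mechanism from Dwork et al. (2006).

Comparing the largest and smallest likelihoods of a fixed output is a standard way to verify LDP. Writing a likelihood as an output factor times a bounded weight is familiar from the staircase mechanisms of Kairouz et al. (2016). We take that factor to be the likelihood for a client outside the reported group. With this choice the discrete and Laplace mechanisms have the same form, $d$ cancels, and pairs of inputs no longer need to be classified.

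## 7. Discussion and Conclusion

Given a report, all clients outside the reported group have the same log-likelihood, while those inside it range within an interval of length $\epsilon_2$. The privacy guarantee, its exactness, and the recalibration in Corollary 5 all follow from the position of that point relative to that interval.

Operators should not use $\mathcal M_L$ with $k<2$ when pure LDP is required, and should set the parameters of $\mathcal M_R$ by Theorem 3. JK's practical conclusion still holds with modestly larger budgets: large deployments allow accurate and private measurement of performance gaps.

## References

- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 2006.
- X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao. PCKV: Locally differentially private correlated key-value data collection with optimized utility. *USENIX Security Symposium*, 2020. arXiv:1911.12834.
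- M. Juarez and A. Korolova. "You can't fix what you can't measure": Privately measuring demographic performance disparities in federated learning. *PMLR* 214:67–85, 2023. arXiv:2206.12183.
- P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research* 17, 2016.
- C. Naim, R. G. L. D'Oliveira, and S. El Rouayheb. Private multi-group aggregation. arXiv:2106.04467, 2021.
- T. T. Nguyên, X. Xiao, Y. Yang, S. C. Hui, H. Shin, and J. Shin. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.
- R. Raab, A. Bohr, K. Klede, B. Gmeiner, and B. M. Eskofier. Estimating group means under local differential privacy. *Proceedings on Privacy Enhancing Technologies* 2025(4):236–274, 2025.
- S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60:63–69, 1965.

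## Appendix A. Proofs

### A.1. Proof of Theorem 3

Steps 1–3 give
$$p(h,y\mid g,v)=\frac{q_0(y)}{e^{\epsilon_1}+d-1}\;e^{\ell},\qquad \ell=\mathbf 1[h=g]\Bigl(\epsilon_1+\ln\frac{q_v(y)}{q_0(y)}\Bigr).$$
The first factor does not depend on the input, so every log-likelihood ratio is a difference of two values of $\ell$. Since $|v|\le1$,
$$\ln\frac{q_v(y)}{q_0(y)}=\begin{cases}\ln\bigl(1+(2b-1)vy\bigr)\in[\ln(2-2b),\ \ln(2b)]&\text{for }\mathcal M_R,\\[4pt] \frac{\epsilon_2}2\bigl(|y|-|y-v|\bigr)\in\bigl[-\frac{\epsilon_2}2,\ \frac{\epsilon_2}2\bigr]&\text{for }\mathcal M_L.\end{cases}$$
Both intervals equal $[c-\epsilon_2,\,c]$. Hence, with $s=\epsilon_1+c\ge0$,
$$\ell\in\{0\}\cup[s-\epsilon_2,\ s],$$
a set of diameter $\max\{s,\epsilon_2\}$. The diameter is attained: at the output $(0,1)$, the inputs $(1,0)$, $(0,-1)$ and $(0,1)$ give $\ell=0$, $s-\epsilon_2$ and $s$. ∎

### A.2. Proof of Proposition 4

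By Theorem 3, (R) holds if and only if $\epsilon_1+c\le\max\{\epsilon_1,\epsilon_2\}$. As $c\ge0$, this means that $c=0$ or $\epsilon_1\le\epsilon_2-c$. Substituting $c=\ln(2b)$ gives the stated conditions.

For $k=2$, the middle term of (L) is at most the last, so (L) is the value in Theorem 3.

For $0<k<2$, dividing the two Laplace densities gives
$$\frac{p(0,y\mid0,0)}{p(0,y\mid1,0)}=\frac k2\exp\Bigl(\epsilon_1+\epsilon_2|y|\Bigl(\frac1k-\frac12\Bigr)\Bigr),$$
which tends to infinity with $|y|$. ∎

### A.3. Proof of Corollary 5

Steps 1–3 make sense for every real $\epsilon_1$, and Appendix A.1 requires of $\epsilon_1$ only that $s\ge0$. Replacing $\epsilon_1$ by $\epsilon_1-c$ makes $s=\epsilon_1\ge0$, so the diameter becomes $\max\{\epsilon_1,\epsilon_2\}$. ∎

### A.4. Proof of Theorem 6

Conditioned on reporting any particular false group, a client reports a value of mean zero. Hence $\mathbb E X_{i,G}=a\theta v_i\mathbf 1[i\in G]$, and summing over $i$ proves unbiasedness.

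A client reports only one group, so $X_{i,A}X_{i,B}=0$. A client belongs to only one group, so $\mathbb EX_{i,A}\,\mathbb EX_{i,B}=0$. Thus $X_{i,A}$ and $X_{i,B}$ are uncorrelated. Different clients are independent, so $\hat m_A$ and $\hat m_B$ are uncorrelated and their variances add.

Finally, $\bigl||D|-\Delta m\bigr|\le|D-(m_A-m_B)|$ gives the inequality. ∎
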